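# How Much Can Deviations Accelerate Projective Splitting?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective splitting with deviations allows the resolvents to be evaluated at a shifted point, provided the norm of the shift passes an online test. We determine, problem by problem, how much speed this freedom can buy. To any finite family of maximal monotone operators with a Kuhn–Tucker point, and any scale $r>0$, we attach a time $\Theta$ defined by the test and the continuous flow. From some point within $4r$ of the Kuhn–Tucker set, no admissible sequence of deviations starting at zero reaches distance $r/2$ in fewer than $c\Theta$ iterations, even if it is chosen with knowledge of the solution. From every such point, an explicit rule with one scalar parameter reaches distance $2r$ in $C\Theta$ iterations. The constants depend only on the number of operators and on fixed ranges for the stepsizes and relaxation parameters. In this worst-start sense, the gain from deviations is at most quadratic. The largest gain that the test permits occurs on affine feasibility problems and bilinear games. On smooth convex problems with one nonsmooth term, the gain is bounded by a factor that depends on the Lipschitz constant but not on the conditioning.

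**Keywords:** Projective Splitting; Deviations; Monotone Operators; Lower Bounds; Learning to Optimize.

**2020 Mathematics Subject Classification:** 47H05; 47H20; 49M27; 65K05.

## 1. Introduction

Let $T_1,\dots,T_n$ be maximal monotone operators on a real Hilbert space $\mathcal H$. We study the inclusion

$$0\in\sum_{i=1}^nT_i(z), \tag{1.1}$$

which models convex programs, variational inequalities and saddle-point problems. Its Kuhn–Tucker set, assumed nonempty throughout, is

$$\mathcal S:=\Big\{(z,w_1,\dots,w_{n-1}):\ w_i\in T_iz\ \ (i<n),\ \ -\sum_{i<n}w_i\in T_nz\Big\}. \tag{1.2}$$

The projective splitting method of Eckstein and Svaiter [7] approaches $\mathcal S$ by projections onto half-spaces, each built from one resolvent of every $T_i$. Convergence rates are given in [9], and an inertial version in [12].

Bello and Yusuf [3] recently added *deviations* to this method, following work on forward–backward splitting in [2, 17]. The half-space is built at $p^k+v^k$ instead of at the iterate $p^k$. The direction of $v^k$ is free, and its weighted squared norm may not exceed a fraction $\xi$ of a computable quantity. We call this condition the safeguard. They establish weak convergence, and suggest that a neural network could use the many available directions to outperform inertia.

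How much could such a network gain? The theorems in [3, 17], like the related results in [13], show that convergence survives the added freedom, but do not bound its benefit. Sadeghi, Banert and Giselsson [18] observed a large gain from one explicit deviation rule on a bilinear game, and proved accelerated rates for a different, history-dependent scheme. Oracle lower bounds such as [1, 15] do not settle the question, because they assume that the method has no prior knowledge of the problem. A trained network may have a great deal.

We answer the question for the safeguard of [3]. Put $h:=1/(1-\sqrt\xi)$. Stepsizes range over a fixed compact subset of $(0,\infty)$, and relaxation parameters over a fixed compact subset of $(0,2)$. Unless stated otherwise, constants depend only on these ranges and on $n$, and in particular not on $\xi$ or the operators.

1. **The optimal speed on each problem** (Theorem 4.4). An intrinsic time $\Theta_h(r)$ governs constant-factor reduction of the distance to $\mathcal S$ from the worst starting point at scale $r$. It is a lower bound for all admissible deviations that start at zero, and an upper bound for the rule
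$$v^{k+1}=(1-1/m)\,(v^k+p^{k+1}-p^k) \tag{1.3}$$
with a suitable scalar $m\in[1,h]$. For affine operators, $\Theta_h$ is given up to absolute constants by a pseudospectral formula (Theorem 4.7).

2. **One schedule competes with every rule** (Theorem 4.5). Start within distance $R$ of $\mathcal S$, and use a schedule for $m$ that depends on $R/\delta$ but not on the operators. Either (1.3) reaches distance $2\delta$ in $O(N\log(2R/\delta))$ iterations, or it passes through a state from which no admissible continuation reaches distance $\delta$ in $N$ iterations.

3. **The size of the gain** (Corollary 4.6). If $\Theta_1$ is the time without deviations, then $\Theta_h\ge\max\{\Theta_1/h,\sqrt{\Theta_1}\}$. This is attained within a factor 2 on every affine feasibility problem and unconstrained bilinear game. The inertial algorithm of [3] misses this gain on a planar rotation (Example 5.1).

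4. **Smooth convex problems** (Theorem 5.3). Suppose the $T_i$ are subdifferentials, and those with $i<n$ are $L$-Lipschitz. Then the worst-start gain is at most $C(1+L)^3$, even for $\xi=1$. This covers the proton therapy model of [3].

To our knowledge, these are the first problem-wise lower bounds valid for all safeguarded deviations. The reference to a worst start or state is necessary (Example 5.2).

Rule (1.3) with constant $m$ is the projective form of the rule in [18, eq. (5)]; what is new is its optimality. The schedule in Theorem 4.5 resembles that of [4]. Comparison of discrete schemes with a monotone flow goes back to [6, 10]; see also [16], and [11] for the damping that discretization adds to a rotation. Lemma 3.4 adapts the averaging argument of [14].

Section 2 collects preliminaries. Section 3 shows that every safeguarded run follows the continuous flow. Section 4 analyzes rule (1.3) and proves the main theorems. Section 5 treats examples and smooth convex problems, and Section 6 concludes.

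## 2. Preliminaries

We give $\mathcal H^n$ the product norm, write its points as $p=(z,w_1,\dots,w_{n-1})$, and set $w_n:=-\sum_{i<n}w_i$ and $D(p):=\operatorname{dist}(p,\mathcal S)$. Define

$$M(p):=\Big(T_nz+\sum_{i<n}w_i\Big)\times\prod_{i<n}\big(T_i^{-1}w_i-z\big).$$

This is the sum of a maximal monotone operator and a bounded skew linear map, so it is maximal monotone. Its zero set is $\mathcal S$. Its graph $Gr(M)$ consists of the pairs

$$q=(x_n,y_1,\dots,y_{n-1}),\qquad g=\Big(\sum_{i=1}^ny_i,\ x_1-x_n,\dots,x_{n-1}-x_n\Big),\qquad y_i\in T_ix_i. \tag{2.1}$$

Expanding the inner product shows that

$$\langle p-q,g\rangle=\sum_{i=1}^n\langle z-x_i,y_i-w_i\rangle\qquad(p\in\mathcal H^n), \tag{2.2}$$

which is the separator used in projective splitting. Fix $0<\underline\rho\le\overline\rho<\infty$ and put $\alpha:=\min\{\underline\rho,\overline\rho^{-1}\}/(4n+2)$.

**Lemma 2.1** (cf. [3, Lemmas 4.2 and 4.3]). *Suppose $x_i+\rho_iy_i=z+\rho_iw_i$, with $y_i\in T_ix_i$ and $\rho_i\in[\underline\rho,\overline\rho]$, for all $i$. Then the pair (2.1) satisfies*

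$$\langle p-q,g\rangle\ge\alpha\big(\|p-q\|^2+\|g\|^2\big). \tag{2.3}$$

*Proof.* Let $A:=\sum_i(\|z-x_i\|^2+\|y_i-w_i\|^2)$. Since $z-x_i=\rho_i(y_i-w_i)$, the sum in (2.2) is at least $\frac12\min\{\underline\rho,\overline\rho^{-1}\}A$. Clearly $\|p-q\|^2\le A$. Writing $\sum_iy_i=\sum_i(y_i-w_i)$ and $x_i-x_n=(x_i-z)-(x_n-z)$ gives $\|g\|^2\le2nA$. □

**Lemma 2.2** [5, Théorème 3.1]. *Let $(u,\zeta)\in Gr(M)$. There is a unique Lipschitz curve $u(t)=:U_tu$, $t\ge0$, with $u(0)=u$ and $-\dot u(t)\in M(u(t))$ almost everywhere. It satisfies $\|\dot u(t)\|\le\|\zeta\|$ almost everywhere. Its distance to each point of $\mathcal S$ is nonincreasing, and hence so is $D(U_tu)$.*

## 3. An Abstract Framework and Its Speed Limit

The following framework uses only (2.3), and does not specify how the pair $(q,g)$ is found.

---

**Algorithm 1: Abstract Projective Splitting with Safeguarded Deviations**

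**Step 0:** Fix $\xi\in[0,1]$ and $\underline\beta\in(0,1]$. Choose $p^1,v^1\in\mathcal H^n$ and $\beta_1\in[\underline\beta,2-\underline\beta]$. Let $k\leftarrow1$.

**Step 1:** Put $\hat p^k=p^k+v^k$. Find $(q^k,g^k)\in Gr(M)$ satisfying (2.3) with $p=\hat p^k$.

**Step 2:** Put $\theta_k=\langle\hat p^k-q^k,g^k\rangle/\|g^k\|^2$, or $\theta_k=1$ if $g^k=0$. Set
$$d^k=\theta_kg^k,\qquad\tilde p^{k+1}=\hat p^k-d^k,\qquad p^{k+1}=p^k-\beta_kd^k.$$

**Step 3:** Choose $\beta_{k+1}\in[\underline\beta,2-\underline\beta]$ and $v^{k+1}$ such that $e_{k+1}^2\le\xi l_k^2$, where
$$e_k:=\sqrt{\frac{\beta_k}{2-\beta_k}}\,\|v^k\|,\qquad l_k:=\sqrt{\beta_k(2-\beta_k)}\,\Big\|d^k-\frac{v^k}{2-\beta_k}\Big\|.$$

**Step 4:** Let $k\leftarrow k+1$ and return to Step 1.

---

**Remark 3.1.**

(i) By Lemma 2.1, this framework contains Algorithms 2 and 3 of [3] whenever their parameters lie in the stated ranges and $\xi_k\le\xi$. Our $l_k^2$ equals the quantity in [3, (4.10)]. We also allow $\xi=1$, in which case $h=\infty$. Note that $1-\xi\ge1/h$.

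(ii) If $g^k=0$, then $\hat p^k=q^k\in\mathcal S$. We let the iteration continue so that all runs are infinite.

(iii) A *run* is any sequence consistent with Algorithm 1. Its choices may depend on the operators and on $\mathcal S$. A *run from $p$* has $p^1=p$ and $v^1=0$.

(iv) The *points of iteration $k$* are $p^k,\hat p^k,q^k,\tilde p^{k+1},p^{k+1}$. A run *reaches distance $\delta$* at iteration $k$ if one of these points has $D\le\delta$.

From now on, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\underline\beta$ and may change from line to line. We set

$$\lambda_k:=\beta_k\theta_k,\qquad E_k:=D(p^k)^2+e_k^2.$$

**Lemma 3.2.** *Every run has the following properties.*

*(a) $\alpha\le\theta_k\le1/\alpha$, and the points of iteration $k$ lie within $C(l_k+e_k)$ of one another.*

*(b) For every $u\in\mathcal H^n$,*
$$\|p^{k+1}-u\|^2+l_k^2=\|p^k-u\|^2+e_k^2-2\lambda_k\langle g^k,q^k-u\rangle. \tag{3.1}$$

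*(c) $E_{k+1}+(l_k^2-e_{k+1}^2)\le E_k$. In particular, $E_k$ is nonincreasing.*

*Proof.* (a) Inequality (2.3) gives $\theta_k\ge\alpha$ and $\|\hat p^k-q^k\|\le\|g^k\|/\alpha$. The latter gives $\theta_k\le1/\alpha$. The triangle inequality gives $\sqrt{\beta_k(2-\beta_k)}\|d^k\|\le l_k+e_k$. Hence $\|v^k\|$, $\|d^k\|$ and $\|\hat p^k-q^k\|$ are all at most $C(l_k+e_k)$.

(b) By the definition of $\theta_k$,
$$\langle d^k,p^k-u\rangle=\langle d^k,q^k-u\rangle+\|d^k\|^2-\langle d^k,v^k\rangle.$$
Insert this into the expansion of $\|p^k-u-\beta_kd^k\|^2$, and use
$$l_k^2=\beta_k(2-\beta_k)\|d^k\|^2-2\beta_k\langle d^k,v^k\rangle+e_k^2.$$

(c) In (3.1), take $u$ to be the projection of $p^k$ onto $\mathcal S$. The inner product is nonnegative by monotonicity. □

The next lemma is the speed limit. Near a point with a small residual, every run follows the flow for a long time, whatever its deviations.

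**Lemma 3.3.** *Consider any run and any $(u,\zeta)\in Gr(M)$. Put $t_k:=\lambda_1+\dots+\lambda_k$ and*
$$G_0:=\|p^1-u\|^2+e_1^2,\qquad G_k:=\|p^{k+1}-U_{t_k}u\|^2+l_k^2\quad(k\ge1).$$
*For every $N\ge1$, the following hold.*

*(a) $\displaystyle G_N+(1-\xi)\sum_{k=1}^{N-1}l_k^2\le G_0+C\|\zeta\|\Big(e_1+\sum_{k=1}^Nl_k\Big)$.*

*(b) For $1\le k\le N$, both $\sqrt{G_k}$ and the distance from any point of iteration $k$ to $U_{t_k}u$ are at most*
$$C\Big(\sqrt{G_0}+\sqrt{N\min\{h,N\}}\,\|\zeta\|\Big).$$

*(c) $\sqrt{E_{N+1}}\le D(U_{t_N}u)+\sqrt{G_N}$.*

*Proof.* (a) Let $t_0=0$. On $[t_{k-1},t_k]$, put $p(t):=p^k-(t-t_{k-1})g^k$, which runs from $p^k$ to $p^{k+1}$. Write $u(t)=U_tu$ and $\zeta(t)=-\dot u(t)$. Monotonicity gives $\langle g^k-\zeta(t),q^k-u(t)\rangle\ge0$ almost everywhere. Therefore

$$\begin{aligned}
\frac12\frac d{dt}\|p(t)-u(t)\|^2&=-\langle g^k-\zeta(t),p(t)-u(t)\rangle\\
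&\le-\langle g^k-\zeta(t),p(t)-q^k\rangle\\
&\le\frac12\frac d{dt}\|p(t)-q^k\|^2+C\|\zeta\|(l_k+e_k),
\end{aligned}$$

where the last line uses Lemmas 2.2 and 3.2(a). Identity (3.1) at the point $q^k$ reads $\|p^{k+1}-q^k\|^2-\|p^k-q^k\|^2=e_k^2-l_k^2$. Integrating, and using $\lambda_k\le2/\alpha$, we get

$$G_k\le\|p^k-u(t_{k-1})\|^2+e_k^2+C\|\zeta\|(l_k+e_k).$$

For $k\ge2$, the first two terms on the right total at most $G_{k-1}-(1-\xi)l_{k-1}^2$, and $e_k\le l_{k-1}$. Summing over $k$ proves (a).

(b) Let $G:=\max_{0\le k\le N}G_k$, so that $e_k,l_k\le\sqrt G$ for $k\le N$. Applying (a) at each index up to $N$ gives
$$G\le G_0+CN\|\zeta\|\sqrt G.$$
If $h<\infty$, we can instead use $C\|\zeta\|l_k-l_k^2/h\le C^2h\|\zeta\|^2/4$ in (a), which gives
$$G\le G_0+C\|\zeta\|\sqrt G+ChN\|\zeta\|^2.$$
Solving these two inequalities bounds $\sqrt G$ as claimed. Lemma 3.2(a) extends the bound to all points of iteration $k$.

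(c) This follows from $e_{N+1}\le l_N$, the 1-Lipschitz continuity of $D$, and the triangle inequality in $\mathbb R^2$. □

Since $v^1$ is arbitrary here, the lemma also applies to any segment of a run. The next lemma produces pairs $(u,\zeta)$ to which it can be applied.

**Lemma 3.4.** *Consider any run and a set $I=\{j,\dots,j+W-1\}$ of consecutive indices. Put*
$$t:=\sum_{k\in I}\lambda_k,\qquad\bar q:=\frac1t\sum_{k\in I}\lambda_kq^k,\qquad u:=(\mathrm{Id}+tM)^{-1}p^j,\qquad\zeta:=\frac{p^j-u}t.$$
*Then $(u,\zeta)\in Gr(M)$, $D(u)\le D(p^j)$, and $\|p^j-u\|\le e_j+2\|\bar q-p^j\|$.*

*Proof.* The first two claims are standard properties of resolvents. Sum (3.1) over $I$, using $e_{k+1}\le l_k$ and $\langle g^k,q^k-u\rangle\ge\langle\zeta,q^k-u\rangle$. This gives
$$0\le\|p^j-u\|^2+e_j^2-2\langle p^j-u,\bar q-u\rangle\le e_j^2-\|p^j-u\|^2+2\|p^j-u\|\,\|\bar q-p^j\|.$$
Solving this quadratic inequality proves the last claim. □

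## 4. An Optimal Deviation Rule

We now specify the pair in Step 1 and the deviation in Step 3.

---

**Algorithm 2: Projective Splitting with Accumulated Deviations**

**Step 0:** Choose $p^1\in\mathcal H^n$ and finite numbers $m_k\in[1,h]$. Put $v^1=0$ and $k\leftarrow1$.

**Step 1:** Put $\hat p^k=(\hat z^k,\hat w_1^k,\dots,\hat w_{n-1}^k)=p^k+v^k$. For $i=1,\dots,n$, choose $\rho_i^k\in[\underline\rho,\overline\rho]$ and solve
$$x_i^k+\rho_i^ky_i^k=\hat z^k+\rho_i^k\hat w_i^k,\qquad y_i^k\in T_ix_i^k.$$

**Step 2:** Form $(q^k,g^k)$ by (2.1) and $d^k$ as in Algorithm 1. Set $p^{k+1}=p^k-d^k$.

**Step 3:** Set $v^{k+1}=(1-1/m_k)(v^k-d^k)$.

**Step 4:** Let $k\leftarrow k+1$ and return to Step 1.

---

**Remark 4.1.** Here $\beta_k=1$, $l_k=\|v^k-d^k\|$ and $e_{k+1}=(1-1/m_k)l_k\le\sqrt\xi\,l_k$, so Algorithm 2 generates a run of Algorithm 1. On a segment where $m_k\le3m$, Lemma 3.3 applies with $3m$ in place of $h$. The choice $m_k\equiv1$ gives projective splitting without deviations. All results below hold for every choice of the stepsizes in Step 1.

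**Lemma 4.2.** *Consider $K$ consecutive iterations of Algorithm 2, renumbered $1,\dots,K$. Suppose that $m\le m_k\le3m$ on them, where $m\ge1$ and $K\ge8m$. Then there are an index $2\le j\le K/2$ and a pair $(u,\zeta)\in Gr(M)$ with $D(u)^2\le E_1$ and*

$$\|p^j-u\|^2+l_{j-1}^2+m^2\|\zeta\|^2\le\frac{CmE_1}K. \tag{4.1}$$

*Proof.* We have $l_k^2-e_{k+1}^2\ge l_k^2/(3m)$, so Lemma 3.2(c) gives $\sum_{k\le K}l_k^2\le3mE_1$. Let $W:=\lceil m\rceil\le2m$. There are at least $K/4$ integers in $[2,K/2]$. By averaging, one of them, $j$, satisfies

$$l_{j-1}^2+\frac1W\sum_{k\in I}l_k^2\le\eta^2:=\frac{24mE_1}K,\qquad I:=\{j,\dots,j+W-1\}.$$

In particular, $\sum_{k\in I}l_k\le W\eta$.

The points $a^k:=p^k-v^k$ move slowly. Indeed, Steps 2 and 3 give $a^{k+1}-a^k=(v^k-d^k)/m_k$, whose norm is at most $l_k/m$. Hence $\|a^k-a^j\|\le2\eta$ for $k\in I$. Since $\|v^k\|=e_k\le l_{k-1}$, Lemma 3.2(a) gives

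$$\|q^k-p^j\|\le\|q^k-p^k\|+\|v^k\|+\|a^k-a^j\|+\|v^j\|\le C(l_k+l_{k-1}+\eta)\qquad(k\in I).$$

Apply Lemma 3.4 to $I$. We have $t\ge\alpha W$, and each weight $\lambda_k/t$ is at most $1/(\alpha^2W)$. Thus $\|\bar q-p^j\|\le C\eta$. It follows that $\|p^j-u\|\le C\eta$ and $\|\zeta\|\le C\eta/m$. Finally, $D(u)^2\le E_j\le E_1$. □

**Definition 4.3.** For $r>0$ and $m\ge1$, let $\tau_m(r)\in[0,\infty]$ be the supremum of all $t\ge0$ for which some $(u,\zeta)\in Gr(M)$ satisfies

$$D(u)\le4r,\qquad mt\|\zeta\|^2\le r^2,\qquad D(U_tu)\ge r. \tag{4.2}$$

The supremum of the empty set is taken to be $0$. Put

$$\Theta_h(r):=\inf_{1\le m\le h}\big(m+\tau_m(r)\big).$$

Thus $\tau_m(r)$ measures how long a slow trajectory of the flow can stay away from $\mathcal S$. It depends on the operators and not on any algorithm. Note that $\Theta_1(r)=1+\tau_1(r)$.

**Theorem 4.4.** *There are constants $c,C>0$, depending only on $n,\underline\rho,\overline\rho,\underline\beta$, such that the following hold for every $\xi\in[0,1]$ and $r>0$.*

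*(a) If $1\le N<c\,\Theta_h(r)$, there is a point $p$ with $D(p)\le4r$ such that no run from $p$ reaches distance $r/2$ in its first $N$ iterations.*

*(b) For Algorithm 2 with $m_k\equiv m$, and every index $k$,*
$$E_k\le(4r)^2\ \Longrightarrow\ E_{k+K}\le(2r)^2 \tag{4.3}$$
*whenever $K\ge C(m+\tau_m(r))$. In particular, $K\ge2C\,\Theta_h(r)$ suffices for a suitable $m\in[1,h]$.*

*(c) If $\xi<1$, every run of Algorithm 1 satisfies (4.3) whenever $K\ge Ch\,\Theta_1(r)$.*

*Proof.* (a) Let $m:=\min\{h,N\}$. Then $\tau_m(r)\ge\Theta_h(r)-m>(1/c-1)N$, so (4.2) holds for some $t>(1/c-1)N$ and some pair $(u,\zeta)$.

Consider any run from $u$. In Lemma 3.3 we have $G_0=0$. Hence the points of iteration $k\le N$ lie within
$$C\sqrt{Nm}\,\|\zeta\|\le Cr\sqrt{N/t}$$
of $U_{t_k}u$. If $c$ is small enough, this is less than $r/2$, and also $t_k\le2N/\alpha\le t$. Then $D(U_{t_k}u)\ge r$ by Lemma 2.2, which proves (a).

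(b) Renumber so that $k=1$, and put $N:=\lceil(1+\tau_m(r))/\alpha\rceil$. Take $j$ and $(u,\zeta)$ from Lemma 4.2, and apply Lemma 3.3 to the $N$ iterations beginning at $j$. Their total time $t=\lambda_j+\dots+\lambda_{j+N-1}$ satisfies $\tau_m(r)<t\le N/\alpha$. By (4.1), Lemma 3.3(b) and Remark 4.1,

$$\max\{G_N,\ mt\|\zeta\|^2\}\le Cr^2\,\frac{m+N}K.$$

If the constant in the hypothesis on $K$ is large enough, the right side is at most $r^2$, and $j+N\le K$. The first two conditions of (4.2) then hold. Since $t>\tau_m(r)$, the third must fail, so $D(U_tu)<r$. Lemma 3.3(c) gives $\sqrt{E_{j+N}}\le2r$, and the monotonicity of $E_k$ gives (4.3).

(c) Again let $k=1$, and now put $N:=\lceil\Theta_1(r)/(\alpha\underline\beta)\rceil$. By Lemma 3.2(c), $\sum_il_i^2\le16hr^2$. Averaging over $2\le j\le K/2$ gives an index $j$ with

$$l_{j-1}^2+l_j^2+\frac1N\sum_{i=j}^{j+N-1}l_i^2\le\eta^2:=\frac{Chr^2}K.$$

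Lemma 3.4 with $I=\{j\}$, together with Lemma 3.2(a), gives a pair $(u,\zeta)$ with $D(u)\le4r$ and $\|p^j-u\|+\|\zeta\|\le C\eta$.

Apply Lemma 3.3(a) to the $N$ iterations beginning at $j$. Their total time satisfies $\tau_1(r)<t\le2N/\alpha$, and
$$\max\{G_N,\ t\|\zeta\|^2\}\le CN\eta^2.$$
This is at most $r^2$ once $K\ge ChN$ with $C$ large enough. We conclude as in (b). □

The best value of $m$ depends on the problem. The next theorem shows that it need not be known. A *continuation from iteration $j$* of a given run is any run of Algorithm 1 that agrees with it up to the computation of $p^j$. It may choose $\beta_j$, $v^j$ and everything after them freely, subject to Algorithm 1. Taking $v^j=0$ shows that all runs from $p^j$ are included.

**Theorem 4.5.** *There is an integer $C_0$, depending only on $n,\underline\rho,\overline\rho,\underline\beta$, with the following property. Let $0<\delta<R$ and $\Lambda:=C_0\lceil\log_2(2R/\delta)\rceil$. Run Algorithm 2 with $D(p^1)\le R$ and*
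$$m_k=\min\{h,\ 1+k/\Lambda\}.$$
*Then, for every integer $N\ge1$, at least one of the following holds.*

*(i) $D(p^k)\le2\delta$ for all $k\ge2\Lambda N$.*

*(ii) For some $2\le j\le2\Lambda N$, no continuation from iteration $j$ reaches distance $\delta$ during iterations $j,\dots,j+N-1$.*

*In particular, (i) holds if, from every point with $D\le R$, some run reaches distance $\delta$ within $N$ iterations.*

*Proof.* Assume that (ii) fails. Put $m:=\min\{h,N\}$, $K:=C_0N$ and $J:=\Lambda/C_0$. Divide the iterations $\Lambda N\le k<2\Lambda N$ into $J$ blocks of length $K$. On all of them, $m\le m_k\le3m$.

Fix a block, and let $\varrho^2$ be the value of $E_k$ at its first index. Take $j$ and $(u,\zeta)$ from Lemma 4.2. Since $m\le N$, inequality (4.1) gives

$$\|p^j-u\|+l_{j-1}+\sqrt{mN}\,\|\zeta\|\le C\varrho/\sqrt{C_0}. \tag{4.4}$$

By assumption, some continuation from iteration $j$ reaches distance $\delta$ within $N$ iterations. Its first deviation satisfies $e_j\le l_{j-1}$, and its total time is at most $2N/\alpha$. Lemma 3.3(b), inequality (4.4) and Lemma 2.2 therefore give

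$$D(U_tu)\le\delta+C\varrho/\sqrt{C_0}\qquad\text{for all }t\ge2N/\alpha.$$

Now follow Algorithm 2 itself for $N':=\lceil2N/\alpha^2\rceil$ iterations from $j$. These lie in the block if $C_0$ is large, and their total time is at least $2N/\alpha$. Lemma 3.3(b) and (c), with $3m$ in place of $h$, give

$$\sqrt{E_{j+N'}}\le\delta+C\varrho/\sqrt{C_0}\le\delta+\varrho/4,$$

where the last inequality holds for $C_0$ large. Applying this to the $J$ blocks in turn, we obtain
$$\sqrt{E_{2\Lambda N}}\le\tfrac43\delta+4^{-J}R\le2\delta,$$
which implies (i). The final assertion follows because $D(p^j)\le R$ for all $j$. □

We next compare $\Theta_h$ with $\Theta_1$. Define

$$\kappa(r):=\sup\{r/\|\zeta\|:\ (u,\zeta)\in Gr(M),\ r\le D(u)\le4r\},\qquad\bar\kappa(r):=\sqrt{1+\kappa(r)^2}.$$

If the error bound $D(u)\le\kappa\|\zeta\|$ holds for all $(u,\zeta)\in Gr(M)$ with $D(u)\le4r$, then $\kappa(r)\le\kappa$.

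**Corollary 4.6.** *Fix $r>0$ with $\Theta_1(r)<\infty$, and omit $r$ from the notation.*

*(a) $\max\{\Theta_1/h,\sqrt{\Theta_1}\}\le\Theta_h\le\Theta_1$.*

*(b) If $\kappa<\infty$, then $\Theta_h\le2\max\{\bar\kappa^2/h,\bar\kappa\}$.*

*(c) Suppose each $T_i$ is either the normal cone of a closed affine subspace or a continuous affine map with skew linear part. Then $\Theta_1=\bar\kappa^2$, so the lower bound in (a) is attained within a factor 2.*

*Proof.* (a) If $t$ satisfies (4.2) with parameter $1$, then $t/m$ satisfies it with parameter $m$. Hence $\tau_1\le m\tau_m$, and so $\Theta_1\le m(m+\tau_m)$. Bound the first factor by $h$ or by $m+\tau_m$, and take the infimum over $m$. The upper bound is the choice $m=1$.

(b) Conditions (4.2) imply $\tau_m\le\kappa^2/m$. Take $m=\min\{h,\bar\kappa\}$.

(c) For these operators, $\langle x-x',y-y'\rangle=0$ for any two points of $Gr(T_i)$. By (2.2), $\langle\zeta,u-p^*\rangle=0$ for all $(u,\zeta)\in Gr(M)$ and $p^*\in\mathcal S$. The flow therefore preserves $D$, and $\tau_m=\kappa^2/m$. □

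Under an error bound with constant $\kappa\ge1$, and with $h\ge\kappa$, Algorithm 2 with $m_k\equiv\kappa$ thus needs $O(\kappa)$ iterations per halving. This is the order obtained for primal-dual methods in [1] by averaging and restarting. Algorithm 2 uses neither.

For affine problems, $\Theta_h$ can be computed without the flow. Suppose each $Gr(T_i)$ is an affine subspace, and translate so that $0\in\mathcal S$. Then $Gr(M)$ and $\mathcal S$ are closed linear subspaces. Complexify them, extend $D$ and $U_t$ accordingly, and put

$$\gamma_m:=\inf\big\{\|\zeta-\mathrm i\omega u\|+m\omega^2:\ \omega\in\mathbb R,\ (u,\zeta)\in Gr(M)_{\mathbb C},\ D(u)=1\big\}.$$

If $M$ is an invertible matrix, then $\gamma_m=\min_\omega\{\sigma_{\min}(M-\mathrm i\omega\,\mathrm{Id})+m\omega^2\}$.

**Theorem 4.7.** *In the affine case, for all $r>0$ and $m\ge1$, the quantities $m+\tau_m(r)$ and $m+1/\gamma_m$ agree up to absolute constant factors. The same therefore holds for $\Theta_h(r)$ and $\inf_{1\le m\le h}(m+1/\gamma_m)$.*

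*Proof.* We first bound $m+\tau_m(r)$ from below. There is nothing to prove if $\gamma_m\ge1/m$. Otherwise, take $\gamma\in(\gamma_m,1/m)$ and a triple $(\omega,u,\zeta)$ whose value in the infimum is at most $\gamma$. Then
$$\|\zeta\|\le\gamma+|\omega|\,\|u\|.$$
We may assume $u\perp\mathcal S$. Indeed, the range of a monotone linear relation is orthogonal to its kernel, so removing the component of $u$ in $\mathcal S$ does not increase $\|\zeta-\mathrm i\omega u\|$. Thus $\|u\|=1$ and $\|\zeta\|\le2\sqrt{\gamma/m}$.

The curve $e^{-\mathrm i\omega t}u$ solves the flow equation up to an error of norm at most $\gamma$. Monotonicity gives $\|U_tu-e^{-\mathrm i\omega t}u\|\le\gamma t$, so $D(U_tu)\ge1/2$ at $t=1/(2\gamma)$. Multiplying either the real or the imaginary part of $(u,\zeta)$ by $3r$, we obtain $(u',\zeta')\in Gr(M)$ with
$$D(u')\le3r,\qquad mt\|\zeta'\|^2\le18r^2,\qquad D(U_tu')\ge r.$$
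Hence $\tau_m(r)\ge t/18=1/(36\gamma)$. Let $\gamma\downarrow\gamma_m$.

For the upper bound, we use the cutoff argument from proofs of the Gearhart–Prüss theorem; see [8]. Suppose (4.2) holds with $t\ge m$. As above, we may assume $u\perp\mathcal S$, and then $u(s):=U_su$ stays orthogonal to $\mathcal S$. On $[0,t]$ we have $r\le\|u(s)\|\le4r$ and $\|\dot u(s)\|^2\le r^2/(mt)$.

Let $\chi(s)=\sin(\pi s/t)$, and put $f=\chi u$ and $a=\dot\chi u$ on $[0,t]$, both extended by zero. In $L^2$ norms,

$$\|a\|_2\le\frac{4\pi}t\|f\|_2,\qquad\|\dot f\|_2^2\le\Big(\frac{32\pi^2}{t^2}+\frac2{mt}\Big)\|f\|_2^2.$$

Almost everywhere, $(f,\,a-\dot f)=\chi\cdot(u,-\dot u)\in Gr(M)$. With $\hat f(\omega)=\int e^{\mathrm i\omega s}f(s)\,ds$, it follows that $(\hat f,\,\hat a+\mathrm i\omega\hat f)\in Gr(M)_{\mathbb C}$. By the definition of $\gamma_m$,

$$\gamma_m\|\hat f(\omega)\|^2\le\|\hat a(\omega)\|\,\|\hat f(\omega)\|+m\omega^2\|\hat f(\omega)\|^2.$$

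Integrating and using Plancherel's theorem gives $\gamma_m\|f\|_2^2\le\|a\|_2\|f\|_2+m\|\dot f\|_2^2$. Since $t\ge m$, this yields $\gamma_m\le331/t$. Hence $\tau_m(r)\le\max\{m,331/\gamma_m\}$. □

## 5. Examples and Application to Smooth Convex Problems

**Example 5.1. Deviations against inertia.** Let $n=1$, let $\mathcal H=\mathbb C$ be the real plane, and let $T_1z=\mathrm i\omega z$ with $0<\omega\le1/4$. Use unit stepsizes. Then $d^k=\mu\hat p^k$ with $\mu=\mathrm i\omega/(1+\mathrm i\omega)$, so $|d^k|\le\omega|\hat p^k|$ and $\langle d^k,\hat p^k\rangle=|d^k|^2$. Here $\kappa(r)=1/\omega$. By Theorem 4.4(b), Algorithm 2 with $m_k\equiv\min\{h,1/\omega\}$ halves the distance in
$$O\big(\omega^{-1}+h^{-1}\omega^{-2}\big)$$
iterations.

Algorithm 3 of [3] uses safeguarded inertia with coefficient in $[0,1]$, so $|v^{k+1}|\le|p^{k+1}-p^k|$. Start it with $|p^1|=1$ and $v^1=0$. Lemma 3.2(c) gives $|p^k|\le1$, and induction gives $|v^k|\le4\omega$ and $|d^k|\le2\omega$. Hence
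$$|p^{k+1}|^2\ge|p^k|^2-2\beta_k\big(|d^k|^2+|d^k||v^k|\big)\ge|p^k|^2-48\omega^2.$$
Halving $|p^k|$ therefore takes at least $1/(64\omega^2)$ iterations, for every $\xi$.

The same problem shows that the factor $h$ in Theorem 4.4(c) is needed. Take $\beta_k=1$ and $v^{k+1}=s(v^k-d^k)$ with fixed $s\in(-1,1)$. The iteration on $(p^k,v^k)$ is linear, with characteristic equation
$$(1-\mu-\sigma)\big(s(1-\mu)-\sigma\big)=s\mu^2.$$
As $\omega\to0$, the dominant root is $\sigma=1-\mu+s\mu^2/(1-s)+O(\omega^3)$, with eigenvector $(1,O(\omega))$. Thus
$$|\sigma|^2=1-\frac{1+s}{1-s}\,\omega^2+O(\omega^3).$$
For $\xi<1$, the admissible choices $s=\sqrt\xi$ and $s=-\sqrt\xi$ asymptotically divide and multiply the halving time by the same factor, $(1+\sqrt\xi)h$.

**Example 5.2. Favorable starting points.** Let $n=1$, $\xi>0$ and $T_1(z_1,z_2)=N_{\{0\}}(z_1)\times\{\omega z_2\}$ on $\mathbb R^2$, with $\omega>0$ small. Use unit stepsizes and relaxations, and start from $p^1=(1,\sqrt\xi)$. Then $l_1\ge1$ and $p^2=(0,\sqrt\xi/(1+\omega))$. The deviation $v^2=-p^2$ is admissible, and it makes $\hat p^2$ the solution.

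Algorithm 2 acts on the two coordinates separately. By Lemma 3.3(b), applied to the second coordinate, it needs at least $c/\omega$ iterations to halve that coordinate. So alternative (ii) of Theorem 4.5 cannot be replaced by a statement about runs from $p^1$ alone.

For smooth convex problems, a single step without deviations already limits what any run can do from the same point.

**Theorem 5.3.** *Let $T_i=\nabla f_i$ for $i<n$, where each $f_i$ is convex with $L$-Lipschitz gradient. Let $T_n=\partial f_n$, where $f_n$ is proper, convex and lower semicontinuous. Given $p$, let $p^+$ be the result of one iteration of Algorithm 2 from $p$ with zero deviation. For every $\xi\in[0,1]$, all points $p'$ of the first $N$ iterations of any run from $p$ satisfy*

$$\|p'-p\|^2\le C(1+L)^3N\big(D(p)^2-D(p^+)^2\big).$$

*In particular, if some run from $p$ reaches distance $D(p)/2$ within $N$ iterations, then*

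$$D(p^+)^2\le\Big(1-\frac c{(1+L)^3N}\Big)D(p)^2.$$

*Proof.* Let $(x_i,y_i)$ and $(q,g)$ be the data of the step from $p$ to $p^+$. Let $p^*=(z^*,w_1^*,\dots,w_{n-1}^*)$ be the projection of $p$ onto $\mathcal S$. Put $\Delta:=D(p)^2-D(p^+)^2$ and $\sigma:=\langle g,q-p^*\rangle\ge0$. Identity (3.1) gives

$$\alpha^2\|g\|^2+2\alpha\sigma\le\Delta. \tag{5.1}$$

Let $F:=\sum_if_i$ and $B_i(x):=f_i(x)-f_i(z^*)-\langle w_i^*,x-z^*\rangle\ge0$. Then $\sum_iB_i=F-\min F$. By convexity and (2.2),
$$\sum_iB_i(x_i)\le\sum_i\langle y_i-w_i^*,x_i-z^*\rangle=\sigma.$$
For $i<n$, the descent lemma and the inequality $\|\nabla B_i\|^2\le2LB_i$ give $B_i(x_n)\le2B_i(x_i)+L\|x_n-x_i\|^2$. Summing and using (5.1), we get

$$F(x_n)-\min F\le2\sigma+L\|g\|^2\le C(1+L)\Delta.$$

Let $\bar z$ minimize $F+\|\cdot-x_n\|^2/(2N)$. Comparing its value with that of $x_n$ gives $\|\bar z-x_n\|^2\le C(1+L)N\Delta$. By the optimality condition and (2.1), the pair

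$$u:=\big(\bar z,\nabla f_1(\bar z),\dots,\nabla f_{n-1}(\bar z)\big),\qquad\zeta:=\big((x_n-\bar z)/N,0,\dots,0\big)$$

lies in $Gr(M)$. Moreover, $\|u-q\|\le C(1+L)(\|\bar z-x_n\|+\|g\|)$ and $\|q-p\|\le\|g\|/\alpha$. Hence

$$\big(\|p-u\|+N\|\zeta\|\big)^2\le C(1+L)^3N\Delta.$$

Lemma 3.3(b) and the bound $\|U_tu-u\|\le t\|\zeta\|$ give $\|p'-p\|\le C(\|p-u\|+N\|\zeta\|)$, which proves the first claim. The second follows because $D(p')\le D(p)/2$ implies $\|p'-p\|\ge D(p)/2$. □

**Example 5.4. Proton therapy planning.** The model in [3, Example 5.1] minimizes $\sum_s\|A_sz-b\|^2$ over $z\ge0$. Here $A_s$ is the dose matrix of scenario $s$, and $b$ is the prescribed dose. Theorem 5.3 applies with $L=2\max_s\|A_s\|^2$, and with $f_n$ the indicator function of the orthant.

Suppose a network halves the distance to $\mathcal S$ within $N$ iterations from every point with $D\le R$, starting with zero deviation. Then projective splitting without deviations does so within $C(1+L)^3N$ iterations. This factor depends on the scaling of the data, but not on the smallest singular values of the $A_s$ or on $\xi$. It leaves room for improvements such as those reported in [3], but not for a better dependence on the conditioning.

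## 6. Conclusion and Further Research

Under the safeguard of [3], every run follows the continuous flow once it is near a point with small residual and its deviation is small. This determines the best worst-start speed on each problem up to constants, and a discounted sum of past steps attains that speed. A learned rule can still improve constants, save a logarithmic factor, or exploit a favorable start as in Example 5.2.

Our lower bounds concern the points generated by Algorithm 1. They do not cover averages of iterates or the safeguards of [2, 18], and it would be useful to find the analogue of $\Theta_h$ for those schemes. Larger gains from learning require leaving Algorithm 1. One candidate is to project $p^k$ itself onto a half-space built at an unrestricted trial point, in the spirit of [19].
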